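\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\top}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\bx}{\mathbf x}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\eps}{\varepsilon}

\title{Filtering degenerate diffusions from precise observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
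A diffusion in $\RR^d$ is driven by $m\le d$ Wiener processes, and a nonlinear function of its state is observed exactly at time spacing $\Delta$. We ask how fast the filter at a fixed time contracts as $\Delta\to0$, assuming that the state at that time has a density. For analytic models with one sensor and two noise sources, such as planar bearings-only models with state-dependent noise, we define an integer $\nu$ by differentiating the coefficients. No estimator of the state has an error of smaller order than $\Delta^{1/(2\nu+4)}$, and the filter attains this order if it is consistent and a rank condition holds. Every $\nu\ge0$ occurs. For generic smooth models with fewer sensors than noise sources, the filter is consistent and its error has exact order $\Delta^{2^{-J-1}}$, where $J$ depends on the numbers of sensors and noise sources but not on $d$. Both results follow from a general upper bound and a lower bound that matches it under a structural condition. We prove the corresponding results for continuous observation in small white noise as well.

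\medskip\noindent
2020 Mathematics Subject Classification: Primary 60G35; Secondary 60J60, 60H07, 62M20.
\end{abstract}

\section{Introduction}

In tracking, noise usually drives only a few components of the state, and the sensor measures fewer still. Consider a latent process
\begin{equation}\label{eq:Z}
\dd Z_t=b(Z_t)\dd t+q(Z_t)\dd W_t,\qquad 0\le t\le T,
\end{equation}
in $\RR^d$, with $W$ a standard Wiener process in $\RR^m$ and $m\le d$. We assume throughout that $b$ and $q$ are smooth and that the solution does not explode. The law of $Z_0$ is arbitrary. A sensor is a locally bounded Borel function $h\colon\RR^d\to\RR^r$. The data are either exact samples or a continuous record in white noise:
\begin{align}
Y_i&=h(Z_{i\Delta}),\qquad 0\le i\le T/\Delta\in\mathbb N,\tag{E}\\
\dd Y_t&=h(Z_t)\dd t+\eps\dd B_t,\qquad 0\le t\le T.\tag{W}
\end{align}
Here $B$ is a Wiener process independent of $(Z_0,W)$.

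Van der Meulen \cite{vdM} constructs a particle filter for (E) when $h$ is a bearing, $q$ is constant and the nonlinear part of the drift lies in the range of $q$. In his experiments a stationary sensor gradually learns the range of the target, although it never measures it. This raises a question about the filter itself, whichever algorithm computes it: how accurately does a precise sensor determine the state of a degenerate diffusion?

Let $Z'$ be a draw from the conditional law of the path $Z$ given the data, conditionally independent of $Z$. Then $Z'_T$ is a draw from the filter, and we study $|Z'_T-Z_T|$ as $\Delta\to0$ or $\eps\to0$. When $Z_T$ has a density, we find its exact order in two settings.
\begin{itemize}
\item For analytic models with $r=1$ and $m=2$, the order under (E) is $\Delta^{1/(2\nu+4)}$, provided the filter is consistent and a rank condition holds (Theorem \ref{thm:corank}). The integer $\nu$ counts derivatives, weighted as in H\"ormander's condition. No special form of $b$ or $q$ is needed.
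\item For generic smooth models with $r<m$, the order depends only on $r$ and $m$ (Theorem \ref{thm:generic}). For example, one sensor and two noise sources give $\Delta^{1/4}$ in every dimension $d$.
\end{itemize}

\subsection{Approach}

We first recover the driving noise, and then the state. A suitable time derivative of the sensor output resolves some directions of $W$. Its quadratic variation acts as a second, less precise sensor. We expand that sensor in iterated integrals of the directions already resolved. The order $\nu$ at which a new direction first appears determines the time scale on which the new direction is resolved. Repeating this gives what we call a ladder.

Once all $m$ directions are resolved, the remaining coordinates solve an equation with known input. Only their initial value is unknown. Under a rank condition it can be fitted on a time interval of fixed length with no further loss in rate (Theorem \ref{thm:upper}). This is why $d$ does not enter.

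For the lower bound (Theorem \ref{thm:lower}) we construct a perturbation of $W$ that moves $Z_T$, leaves all the data unchanged and has bounded divergence. Integration by parts then shows that no estimator can concentrate on a smaller scale.

\subsection{Related work}

Whether the filtering error vanishes with the observation noise was settled for linear models by Kwakernaak and Sivan \cite{KS72}, and characterised for stationary Markov signals by van Handel \cite{vH}. Rates for scalar diffusions with an injective sensor are due to Picard \cite{P86}. The closest earlier works are \cite{P93} and \cite{MP}. In \cite{P93}, Picard handles non-injective sensors by estimating the quadratic variation of $h(Z)$, and obtains a filter with two time scales. That idea is the first step of our ladder. Milheiro de Oliveira and Picard \cite{MP} treat a two-dimensional signal whose hidden component is revealed by differentiating the observed one.

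For the role of quadratic variation in filtering with perfect observations, see \cite{JL,CKX}. Particle filters for exact and nearly exact observations are developed in \cite{vdM,Zhu}. In high-frequency statistics, the rate $\Delta^{1/4}$ is known for a parameter in the diffusion coefficient of a hidden volatility \cite{Hof} and for the integrated volatility of volatility \cite{Vet}. These correspond to $\nu=0$.

Several tools are borrowed. The statistic in Lemma \ref{lem:cov} is of the type introduced by Zhou \cite{Zhou}. Inverse systems and the observability rank condition come from nonlinear control \cite{Hir,HK}, and the transversality argument follows Aeyels \cite{Aey} and Takens \cite{Tak}. Lower bounds for filtering by perturbation of the signal go back to Bobrovsky and Zakai \cite{BZ}. Perturbations that anticipate only within short blocks were used by Hairer and Mattingly \cite{HM}.

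\subsection{Outline}

Section \ref{sec:mot} explains the rates informally for a bearing sensor. Section \ref{sec:main} states the results and gives examples. The upper bound is proved in Sections \ref{sec:read} and \ref{sec:state}, and the lower bound in Section \ref{sec:lower}. The appendix contains the remaining proofs.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\PP)$. The usual augmentation of the filtration of $(Z_0,W,B)$ is $(\cF_t)$. A statistic is a measurable function of the data. An estimator may use independent randomisation as well, so $Z'_T$ is an estimator. We put
\[
\cL f=b\cdot\nabla f+\tfrac12\operatorname{tr}(qq^\T\nabla^2f),\qquad \Gamma(f,g)=(q^\T\nabla f)\cdot(q^\T\nabla g).
\]
Operators act entrywise on vectors and matrices. Unmarked limits are taken as $\Delta\to0$ or $\eps\to0$, and constants $C$ do not depend on these parameters.

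\section{Motivation: a bearing sensor in the plane}\label{sec:mot}

The reasoning in this section is informal. The rates are established in Section \ref{sec:ex}.

Let $\dd X_t=V_t\dd t$ and $\dd V_t=\dd W_t$ in $\RR^2$, and let $(R,\theta)$ be the polar coordinates of $X$. For a target with constant velocity, the bearing $\theta$ seen from a stationary sensor does not determine $R$ \cite{NA}. Here it does, because $\dot\theta$ has quadratic variation $\int R^{-2}\dd t$. A window of length $\tau$ contains $\tau/\Delta$ samples and yields $R^{-2}$ up to an error $(\Delta/\tau)^{1/2}$. In the same window the radial noise moves $R$ by $\tau^{3/2}$. The two are equal at $\tau=\Delta^{1/4}$, so the radial velocity remains uncertain by $\tau^{1/2}=\Delta^{1/8}$.

Now let $\dd V_t=(1+|V_t|^2)^{1/2}\dd W_t$. The quadratic variation of $\dot\theta$ reveals $A=(1+|V|^2)/R^2$. This process feels the radial noise directly and is known up to $\Delta^{1/4}$. To separate $R$ from $|V|$ one can use the quadratic variation of $A$, and the window argument then suggests an error $\Delta^{1/8}$. The true order is $\Delta^{1/4}$. Locally, the paths of $\dot\theta$ and $A$ determine the evolution of $R$, so information about $R$ can be accumulated over a window that does not shrink.

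\section{Main results}\label{sec:main}

\subsection{Frames and ladders}

Let $U\subset\RR^d$ be an open set on which $h$ is smooth.

\begin{defn}
A \emph{frame} of size $n$ is a smooth map $y\colon U\to\RR^n$ whose matrix $A=(\Gamma(y_a,y_{a'}))_{a,a'}$ is invertible on $U$. Its operators are
\[
\cV_af=\sum_{a'}(A^{-1})_{aa'}\Gamma(y_{a'},f)\quad(1\le a\le n),\qquad
\cV_0f=\cL f-\sum_a(\cL y_a)\cV_af,
\]
\[
\cN f=q^\T\nabla f-\sum_a(\cV_af)\,q^\T\nabla y_a .
\]
\end{defn}

Thus $\cN f$ is the component of $q^\T\nabla f$ orthogonal to all the $q^\T\nabla y_a$. Write $\dd y_0=\dd t$ and $\dd y_a=\dd(y_a(Z_t))$. While $Z$ is in $U$, It\^o's formula reads
\begin{equation}\label{eq:ito}
\dd f(Z_t)=\sum_{i=0}^n\cV_if(Z_t)\dd y_i+\cN f(Z_t)\cdot\dd W_t .
\end{equation}
For a word $\omega$ in the letters $0,\dots,n$, define $\cV_\omega$ by $\cV_\emptyset f=f$ and $\cV_{\omega i}=\cV_i\cV_\omega$. In the \emph{weight} $|\omega|$, the letter $0$ counts twice and every other letter once.

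\begin{defn}\label{def:ladder}
A \emph{ladder} on $U$ consists of frames $y^0,\dots,y^J$ of sizes $r=n_0<\dots<n_J=m$, with matrices $A^0,\dots,A^J$, and of integers $k\ge1$ and $\nu_1,\dots,\nu_J\ge0$, such that:
\begin{enumerate}
\item $q^\T\nabla\cL^ih=0$ on $U$ for $0\le i<k-1$, and $y^0=\cL^{k-1}h$;
\item for $1\le j\le J$, the operators of $y^{j-1}$ satisfy $\cN\cV_\omega A^{j-1}=0$ on $U$ whenever $|\omega|<\nu_j$, and $y^j$ is obtained by appending to $y^{j-1}$ some entries of the matrices $\cV_\omega A^{j-1}$ with $|\omega|=\nu_j$.
\end{enumerate}
Its \emph{rate} is $\rho=\rho_J$, where
\begin{equation}\label{eq:rate}
\rho_0=\begin{cases}\Delta^{1/2}&\text{under (E)},\\ \eps^{1/(2k)}&\text{under (W)},\end{cases}
\qquad \rho_j=\rho_{j-1}^{1/(\nu_j+2)} .
\end{equation}
The ladder is \emph{straight} if, for $1\le j\le J-1$, we have $\nu_j=0$ and $A^{j-1}$ is a smooth function of $(h,\dots,\cL^{k-1}h,y^j)$. This condition is void when $J\le1$.

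Put $\psi=(h,y^J,A^J)$ and use the operators of $y^J$. The ladder is \emph{observable} at $z$ if the gradients at $z$ of the entries of all the $\cV_\omega\psi$ span $\RR^d$.
\end{defn}

For the last frame, $\cN=0$ and
\begin{equation}\label{eq:gamma}
\Gamma(f,g)=\sum_{a,a'}A^J_{aa'}\,\cV_af\,\cV_{a'}g .
\end{equation}
So the smooth functions of the $\cV_\omega\psi$ form a class that is closed under $\Gamma$. It also contains $\cL f$ whenever it contains $f$ and $q^\T\nabla f=0$. This is convenient for checking observability.

\begin{thm}\label{thm:upper}
Suppose that $U$ carries a ladder with rate $\rho$ that is observable at every point. Then
\[
\lim_{c\downarrow0}\,\limsup\,\PP\big(Z_T\in U,\ \rho/c<|Z'_T-Z_T|<c\big)=0 .
\]
\end{thm}

\begin{thm}\label{thm:lower}
Suppose that $U$ carries a straight ladder with $J\ge1$ and rate $\rho$. Then, for all estimators $\hat Z$,
\[
\lim_{c\downarrow0}\,\limsup\,\PP\big(Z_T\in U,\ |\hat Z-Z_T|\le c\rho\big)=0 .
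\]
\end{thm}

Theorem \ref{thm:upper} allows the filter to have distant modes, as happens for a sensor with a mirror symmetry. Call the filter \emph{consistent} if $Z'_T-Z_T\to0$ in probability. Say that its error has \emph{exact order} $\rho$ if
\[
\lim_{c\downarrow0}\,\liminf\,\PP\big(c\rho<|Z'_T-Z_T|\le\rho/c\big)=1 .
\]
This holds if both theorems apply, $\PP(Z_T\in U)=1$ and the filter is consistent.

\begin{rem}\label{rem:cons}
Suppose that, for each $t>0$, $h$ is almost surely continuous at $Z_t$, and that $Z_T$ is almost surely a measurable function of $(h(Z_t))_{0<t\le T}$. Then the filter is consistent. Indeed, each $h(Z_t)$ is a limit in probability of statistics, and hence so is $Z_T$. These statistics approximate $Z'_T$ equally well, since $Z'$ and $Z$ have the same joint law with the data.
\end{rem}

\subsection{Analytic models}

\begin{ass}\label{ass:an}
The functions $b,q,h$ are real analytic on a connected open set $O$. The state $Z_T$ has a density and lies in $O$ almost surely, and $q$ has rank $m$ at some point of $O$. For some $k\ge1$, we have $q^\T\nabla\cL^ih=0$ on $O$ for $i<k-1$, and $y^0=\cL^{k-1}h$ is a frame near some point of $O$.
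\end{ass}

For a scalar sensor, the last condition says only that $q^\T\nabla\cL^ih\not\equiv0$ for some $i$. In this setting a ladder exists whenever there is a rate to be found.

\begin{prop}\label{prop:exist}
If Assumption \ref{ass:an} holds and the filter is consistent, then there is a ladder on an open subset of $O$ of full Lebesgue measure.
\end{prop}

The proof is in Appendix \ref{app:exist}.

\begin{thm}\label{thm:corank}
Let Assumption \ref{ass:an} hold with $m=r+1$. With the operators of $y^0$, let $\nu$ be the least weight of a word $\omega$ such that $\cN\cV_\omega A^0\not\equiv0$. If there is no such word, the filter is not consistent. Otherwise, on an open subset of $O$ of full measure there is a ladder with $J=1$ and rate
\[
\rho=\Delta^{1/(2\nu+4)}\ \text{ under (E)},\qquad \rho=\eps^{1/(k(2\nu+4))}\ \text{ under (W)},
\]
and all estimators satisfy $\lim_{c\downarrow0}\limsup\PP(|\hat Z-Z_T|\le c\rho)=0$. If the filter is consistent and this ladder is observable at one point, the error has exact order $\rho$.
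\end{thm}

\begin{proof}
Since $r<m$, every ladder has $J\ge1$ and so provides such a word. The first claim therefore follows from Proposition \ref{prop:exist}. If $\nu$ exists, append to $y^0$ an entry $f$ of some $\cV_\omega A^0$ with $|\omega|=\nu$ and $\cN f\not\equiv0$. All the functions involved are quotients of analytic functions on $O$. Hence we obtain a ladder off a relatively closed null set. For the same reason, observability at one point implies observability off such a set. As $J=1$, the ladder is straight. Now apply Theorems \ref{thm:upper} and \ref{thm:lower}.
\end{proof}

\subsection{Generic models}

Put $N_0=r$ and $N_{j+1}=r+N_j(N_j+1)/2$.

\begin{thm}\label{thm:generic}
Let $1\le r<m\le d$ and $J=\min\{j:N_j\ge m\}$. There is a residual set of smooth pairs $(q,h)$, in the Whitney $C^\infty$ topology, with the following property. For every smooth drift and initial law such that $Z$ does not explode and $Z_T$ has a density, the filter is consistent and its error has exact order $\Delta^{2^{-J-1}}$ under (E) and $\eps^{2^{-J-1}}$ under (W).
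\end{thm}

The proof is in Appendix \ref{app:generic}. For a scalar sensor the exponents are as follows, for every $d\ge m$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Noise sources $m$&$2$&$3$--$4$&$5$--$11$&$12$--$67$&$68$--$2279$\\
\midrule
Exponent&$1/4$&$1/8$&$1/16$&$1/32$&$1/64$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Examples}\label{sec:ex}

We give the rates under (E). We assume that $Z_0$ has a density, so that $Z_T$ has one too. In the first three examples $h$ is the bearing $\theta$, and $U$ excludes its branch cut.

\begin{ex}[Chains of integrators]
Let $Z=(X,\dot X,\dots,X^{(k-1)})$ with $X\in\RR^2$ and $\dd X^{(k-1)}=f(Z)\dd t+\dd W$. Then $y^0=\theta^{(k-1)}$ and $A^0=R^{-2}$. The first derivative of $R^{-2}$ to feel the noise has order $k-1$, so $\nu_1=2k-2$. The functions $\theta$ and $R^{-2}$ and their derivatives are coordinates, which gives observability and consistency. The error has exact order $\Delta^{1/(4k)}$. This is $\Delta^{1/8}$ for the nearly constant velocity and nearly constant speed models of \cite{vdM}, and $\Delta^{1/12}$ for the Singer model.
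\end{ex}

\begin{ex}[Speed-dependent noise]
In the second model of Section \ref{sec:mot}, take $y^1=(\dot\theta,A)$ on the set where the radial velocity is nonzero. Then $\nu_1=0$ and $\Gamma(A,A)=4A(A-R^{-2})$. Hence the bearing path determines $R$, the ladder is observable, and the error has exact order $\Delta^{1/4}$.
\end{ex}

\begin{ex}[A car with noisy speed and steering]
Let a car have position $X$, heading $\vartheta$ and path curvature $\kappa$. With $s_t=t+W^1_t$, let
\[
\dd X=(\cos\vartheta,\sin\vartheta)\circ\dd s,\qquad \dd\vartheta=\kappa\circ\dd s,\qquad \dd\kappa=\dd W^2 .
\]
Put $\alpha=\vartheta-\theta$ and work where $\sin2\alpha\ne0$. Then $k=1$, $\cN f=(0,\partial_\kappa f)$ and
\[
A^0=\frac{\sin^2\alpha}{R^2},\qquad
\cV_1A^0=\frac{2\cos\alpha}{R}\Big(\kappa-\frac{2\sin\alpha}{R}\Big),\qquad
\frac{\det A^1}{A^0}=\frac{4\cos^2\alpha}{R^2},
\]
where $y^1=(\theta,\cV_1A^0)$. So $\nu_1=1$. Together with $\theta$, the three displayed functions are local coordinates. Theorems \ref{thm:upper} and \ref{thm:lower} therefore hold with $\rho=\Delta^{1/6}$.
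\end{ex}

\begin{ex}[Every index occurs]\label{ex:all}
Observe $y$ in the system
\[
\dd y=(2+\tanh x_0)\dd W^1,\qquad \dd x_i=x_{i+1}\dd y\quad(0\le i<\nu),\qquad \dd x_\nu=\dd W^2 .
\]
For $i\le\nu$, a word of length $i$ maps $A^0$ to a function of $x_0,\dots,x_i$, and $\partial_{x_i}\cV_1^iA^0\ne0$. So $\nu_1=\nu$. Since $A^0$ determines $x_0$ and $x_{i+1}=\Gamma(x_i,y)/A^0$, the ladder is observable and the filter is consistent. The error has exact order $\Delta^{1/(2\nu+4)}$.
\end{ex}

\begin{rem}
Straightness cannot be dropped from Theorem \ref{thm:lower}. Two independent copies of Example \ref{ex:all}, with indices $0$ and $1$, have a ladder of rate $\Delta^{1/12}$, whereas their error has exact order $\Delta^{1/6}$. We do not determine the exact order for general ladders that are not straight. Also, our rates concern the whole state, and individual coordinates may be known more accurately.
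\end{rem}

\section{Reading the noise from the data}\label{sec:read}

In this section and the next, $X=O(a)$ means that $\|X\|_p\le C_pa$ for every $p<\infty$. A \emph{scale} is a time length comparable to a positive power of $\rho_0$. We enlarge scales by bounded factors without comment, so that each is a multiple of the smaller ones and, under (E), of $\Delta$.

\begin{defn}
A smooth function $f$ on $U$ is \emph{readable} at scale $\delta$ if, for every compact $K\subset U$, there is a uniformly bounded statistic $\hat f$ of the data on $[0,\delta]$ such that, uniformly over starting points $Z_0=z\in K$,
\[
\hat f-f(z)=O(\delta^{1/2}),\qquad \EE\hat f-f(z)=O(\delta).
\]
\end{defn}

Readability passes to larger scales. The bound on the bias is what allows the constructions below to be iterated.

Call an event \emph{negligible} if its probability is smaller than every power of $\rho_0$. It is negligible that a path started in $K$ leaves a compact neighbourhood $K'\subset U$ of $K$ within one scale. All the statistics below are bounded by a power of $1/\rho_0$, so negligible events do not affect our estimates, and neither does a final truncation. We may therefore assume that all functions are bounded with bounded derivatives, and still use identities that hold only on $U$.

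Let $\hat f_t$ be the statistic for $K'$, applied to the data on $[t-\delta,t]$. By the Markov property,
\begin{equation}\label{eq:e}
\hat f_t=f(Z_t)+e_t,\qquad e_t=O(\delta^{1/2}),\qquad \EE[e_t\mid\cF_{t-\delta}]=O(\delta),
\end{equation}
with $e_t$ measurable with respect to $\cF_t$. To be precise, the identity defines $e_t$ when $Z_{t-\delta}\in K'$, and we put $e_t=0$ otherwise. We will often use Burkholder's inequality in the form $\|\sum d_i\|_p^2\le C_p\sum\|d_i\|_p^2$, for martingale differences $d_i$ and $p\ge2$.

\begin{lem}\label{lem:base}
The functions $h$ and $y^0$ are readable at scale $\delta=\rho_0^2$.
\end{lem}

\begin{proof}
For $i\le k-1$, the $i$-th time derivative of $h(Z_t)$ is $\cL^ih(Z_t)$. Under (E), the $i$-th finite difference of the samples, divided by $\Delta^i$, is a deterministic weighted average of $\cL^ih(Z_t)$ over $[0,i\Delta]$. Any such average over $[0,\delta]$ has the required error and bias.

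Under (W), take a smooth probability density $\phi$ supported in $(0,1)$ and put $\phi_\delta=\delta^{-1}\phi(\cdot/\delta)$. Then $(-1)^i\int\phi_\delta^{(i)}\dd Y$ is such an average plus a centred Gaussian variable of size $\eps\delta^{-i-1/2}\le\delta^{1/2}$.
\end{proof}

\begin{lem}\label{lem:cov}
If $f$ and $g$ are readable at scale $\delta$, then $\Gamma(f,g)$ is readable at scale $\delta^{1/2}$.
\end{lem}

\begin{proof}
Index the times $(i+2)\delta$ by $i$, let $M=\lceil\delta^{-1/2}\rceil$, and consider
\[
\frac1{M\delta}\sum_{i=1}^M(\hat f_i-\hat f_{i-1})(\hat g_{i+1}-\hat g_{i-2}).
\]
Let $\mu_i,\mu'_i$ be the increments of the martingale parts of $f(Z)$ and $g(Z)$. Let $e_i,e_i'$ be the errors in \eqref{eq:e} minus their conditional means. Up to $O(\delta^{3/2})$, the $i$-th summand is
\[
(\mu_i+e_i-e_{i-1})(\mu'_{i-1}+\mu'_i+\mu'_{i+1}+e'_{i+1}-e'_{i-2}).
\]
Each product of two factors with different indices gives a sequence of martingale differences of size $O(\delta)$. The other products are $\mu_i\mu_i'$ and $e_i\mu_i'-e_{i-1}\mu'_{i-1}$, and the sum of the latter telescopes to $O(\delta)$. Finally, $\mu_i\mu'_i$ differs from the integral of $\Gamma(f,g)(Z)$ over its step by a martingale difference of size $O(\delta)$.

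The statistic is thus a time average of $\Gamma(f,g)(Z)$, plus a centred term $O(M^{-1/2})=O(\delta^{1/4})$, plus a term $O(\delta^{1/2})$.
\end{proof}

\begin{lem}\label{lem:sum}
Let $e_i$ satisfy the bounds in \eqref{eq:e} along a grid of mesh $\delta$. Let $H_i$ be adapted, with $H_i=O(1)$ and $H_i-H_{i-1}=O(\delta^{1/2})$. Then, uniformly in $M\le T/\delta$,
\[
\sum_{i=0}^{M-1}H_{i-1}(e_{i+1}-e_i)=O(\delta^{1/2}).
\]
\end{lem}

\begin{proof}
The sum equals $H_{M-2}e_M-H_{-1}e_0-\sum_{i=1}^{M-1}(H_{i-1}-H_{i-2})e_i$. Each term of the last sum is a martingale difference of size $O(\delta)$ plus a term $O(\delta^{3/2})$.
\end{proof}

\begin{lem}\label{lem:reg}
Let the frame $y$ be readable at scale $\delta$, and let $g$ be an entry of its matrix $A$. Suppose that $\cN\cV_\omega g=0$ on $U$ for $|\omega|<\nu$. Then, for $|\omega|=\nu$, the function $\cV_\omega g$ is readable at scale $\lambda^2$, where $\lambda=\delta^{1/(2\nu+4)}$.
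\end{lem}

\begin{proof}
By Lemma \ref{lem:cov}, $A$ is readable at a scale $\ell\asymp\delta^{1/2}=\lambda^{\nu+2}$. This settles the case $\nu=0$. Let $\nu\ge1$ and consider a window $[t,t+\tau]$ with $t\ge\ell$ and $\tau=M\ell\asymp\lambda^2$. Thus $M\asymp\lambda^{-\nu}$. Put $s_i=t+i\ell$.

\emph{Step 1: a regression model.} Define iterated integrals by $I_\emptyset[H]=H$ and $I_{i\omega}[H]=\int_t^\cdot I_\omega[H]\dd y_i$, and let $S^\omega=I_\omega[1]$. On the window, $I_\omega$ gains a factor $\lambda^{|\omega|}$ in every $L^p$. Iterating \eqref{eq:ito} gives
\begin{equation}\label{eq:taylor}
g(Z_s)=\sum_{|\omega|\le\nu+1}\cV_\omega g(Z_t)S_s^\omega+Q_s+O(\lambda^{\nu+2}),\qquad
Q=\sum_{|\omega|=\nu}I_\omega\Big[\int_t^\cdot\cN\cV_\omega g(Z)\cdot\dd W\Big].
\end{equation}
Along the grid of mesh $\delta$, define statistics recursively by $\hat S^\emptyset=1$ and
\[
\hat S^{i\omega}_j=\sum_{0\le l<j}\hat S^\omega_{l-1}(\hat y_{i,l+1}-\hat y_{i,l}).
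\]
Here $\hat S_{-1}=\hat S_0$, and $\hat y_{0,l}$ is the time of the $l$-th grid point. By Lemma \ref{lem:sum}, Burkholder's inequality and induction on the word, $\hat S^\omega-S^\omega=O(\delta^{1/2})$ at the grid points.

Form the vectors $\beta=(\lambda^{|\omega|}\cV_\omega g(Z_t))$ and $R_i=(\lambda^{-|\omega|}\hat S^\omega_{s_i})$, indexed by $|\omega|\le\nu+1$. Then
\[
\hat g_{s_i}=R_i^\T\beta+Q_{s_i}+e_i+O(\lambda^{\nu+2}),
\]
where the $e_i$ are martingale differences of size $O(\ell^{1/2})$. Put
\[
G=\frac1M\sum_{i=1}^MR_{i-1}R_i^\T,\qquad P=\frac1M\sum_{i=1}^MR_{i-1}\hat g_{s_i}.
\]
We claim that
\begin{equation}\label{eq:normal}
P-G\beta=O(\lambda^{\nu+1}),\qquad \EE[P-G\beta\mid\cF_t]=O(\lambda^{\nu+2}).
\end{equation}
The $e_i$ contribute a centred term of size $(\ell/M)^{1/2}\asymp\lambda^{\nu+1}$, and $Q=O(\lambda^{\nu+1})$. To find the mean of the term containing $Q$, replace $\dd y_a$ by $q^\T\nabla y_a(Z_t)\cdot\dd W$ in the iterated integrals, and freeze $\cN\cV_\omega g$ at $Z_t$. Mark the resulting quantities by a circle. Then $R_i=R_i^\circ+O(\lambda)$ and $Q=Q^\circ+O(\lambda^{\nu+2})$. Reversing the sign of the component of $W-W_t$ orthogonal to the vectors $q^\T\nabla y_a(Z_t)$ preserves $R^\circ$ and changes the sign of $Q^\circ$. Hence $\EE[R^\circ_{i-1}Q^\circ_{s_i}\mid\cF_t]=0$, which proves \eqref{eq:normal}.

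\emph{Step 2: a pilot estimate.} We have $G=G^\infty+O(\lambda^{1/2})$, where $G^\infty$ is the time average of $R^\circ R^{\circ\T}$ over the window. We use a result of Kusuoka and Stroock \cite[Theorem A.6]{KuS}: the Gram matrix in $L^2[0,1]$ of the iterated integrals of time and a standard Wiener process, up to a given weight, has an inverse with moments of all orders. By scaling and a linear change of variables, $(G^\infty)^{-1}=O(1)$. So $|G^{-1}|\le2|(G^\infty)^{-1}|$ outside a negligible event. The statistic $G^{-1}P$, replaced by zero unless $G$ is invertible with $|G^{-1}|\le1/\lambda$, therefore equals $\beta+O(\lambda^{\nu+1})$.

As in \eqref{eq:taylor}, for $|\omega|\le\nu+1$,
\[
\cV_\omega g(Z_{t+\tau})=\sum_{|\omega'|\le\nu-|\omega|}\cV_{\omega\omega'}g(Z_t)S^{\omega'}_{t+\tau}+O(\lambda^{\nu+1-|\omega|}).
\]
Substituting our estimates gives an estimate of the vector $\beta$ of the \emph{next} window, with error $O(\lambda^{\nu+1})$.

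\emph{Step 3: removing the bias.} Now take $t=\ell+\tau$. The preceding window supplies an $\cF_t$-measurable statistic $\tilde\beta=\beta+O(\lambda^{\nu+1})$. The conditional mean of $G^\circ$ is a deterministic function $\bar G$ of $A(Z_t)$. On compact sets of positive definite matrices, $\bar G$ is uniformly Lipschitz and, for large $M$, uniformly invertible. Let $\hat A$ be the statistic for $A(Z_t)$, projected onto a convex set of this kind that contains $A(K')$. Then $\EE[G\mid\cF_t]=\bar G(\hat A)+O(\lambda)$. Define $\hat\beta=\tilde\beta+\bar G(\hat A)^{-1}(P-G\tilde\beta)$, so that
\[
\hat\beta-\beta=\bar G(\hat A)^{-1}\big[(\bar G(\hat A)-G)(\tilde\beta-\beta)+P-G\beta\big].
\]
By \eqref{eq:normal}, this is $O(\lambda^{\nu+1})$, and its conditional mean given $\cF_t$ is $O(\lambda^{\nu+2})$. For $|\omega|=\nu$, the statistic $\lambda^{-\nu}\hat\beta_\omega$ thus estimates $\cV_\omega g(Z_t)$ with error $O(\lambda)$ and bias $O(\lambda^2)$. Since $t\asymp\lambda^2$, the same is true for $\cV_\omega g(Z_0)$.
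\end{proof}

\section{From the noise to the state}\label{sec:state}

We prove Theorem \ref{thm:upper}. By Lemmas \ref{lem:base} and \ref{lem:reg} and induction, $y^j$ is readable at scale $\rho_j^2$. In particular $y=y^J$ is readable at scale $\delta=\rho^2$. By Lemma \ref{lem:cov}, $\psi=(h,y,A)$ is readable at scale $\rho$, where $A=A^J$.

Fix a compact set $K\subset U$ and a time $t_0<T$. Let $E$ be the event that $Z$ stays in the interior of $K$ on $[t_0,T]$. Let $v_i$ be the vector field obtained by applying $\cV_i$ to the coordinate functions. Extend $v_i$, $y$ and $\psi$ from $K$ to smooth functions of compact support. The \emph{inverse system}
\[
\dd\Phi_t(z)=\sum_{i=0}^mv_i(\Phi_t(z))\dd y_i,\qquad \Phi_{t_0}(z)=z,
\]
is driven by the true process $y(Z_t)$. It defines a flow of diffeomorphisms \cite[Chapter V]{Pro}. Since $\cN=0$, equation \eqref{eq:ito} shows that $\Phi_t(Z_{t_0})=Z_t$ until $Z$ leaves $K$. Put
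\[
\Psi(z)=\int_{t_0}^\cdot\psi(\Phi_s(z))\dd s\in L^2[t_0,T].
\]

\begin{lem}\label{lem:inj}
Almost surely on $E$, the derivative of $\Psi$ at $Z_{t_0}$ is injective.
\end{lem}

\begin{proof}
Work on the event that $Z_{t_0}$ is interior to $K$. For $\xi\in\RR^d$, let $\xi_tf$ be the derivative of $f\circ\Phi_t$ at $Z_{t_0}$ in the direction $\xi$. The vectors $\xi$ for which $\xi_t\psi$ vanishes on some interval $[t_0,t_1]$ with $t_1>t_0$ form a subspace. It contains the kernel in question, and it is $\cF_{t_0}$-measurable by right-continuity of the filtration. On the event that it is nonzero, choose an $\cF_{t_0}$-measurable unit vector $\xi$ in it. Let $\sigma>t_0$ be the first time at which $\xi_t\psi\neq0$ or $Z$ leaves the interior of $K$.

Apply It\^o's formula to $f(\Phi_t(z))$ and differentiate in $z$. As $qq^\T=\sum A_{aa'}v_av_{a'}^\T$ on $K$, we obtain before time $\sigma$
\[
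\dd(\xi_tf)=\sum_{i=0}^m\xi_t(\cV_if)\dd y_i-\frac12\sum_{a,a'}(\xi_tA_{aa'})\,\nabla^2f(v_a,v_{a'})(Z_t)\dd t .
\]
The last term vanishes, because $A$ is part of $\psi$. Suppose that $\xi_tf=0$ on $[t_0,\sigma)$. Taking the quadratic variation gives $\xi_t(\cV_af)=0$ there for $a\ge1$, and then $\xi_t(\cV_0f)=0$ as well. By induction, $\xi$ is orthogonal to the gradients of all the $\cV_\omega\psi$ at $Z_{t_0}$. This contradicts observability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Step 1: solving the inverse system from the data.} Take a grid of mesh $\delta$ that starts in $[t_0+\delta,t_0+2\delta)$ and ends at $T$. Put $\hat\Phi_{-1}=\hat\Phi_0=z$ and
\[
\hat\Phi_{l+1}=\hat\Phi_l+\sum_{i=0}^mv_i(\hat\Phi_{l-1})(\hat y_{i,l+1}-\hat y_{i,l}).
\]
For the analysis we replace $\hat y$ by $y(Z)+e$ from \eqref{eq:e}, which changes nothing on $E$. The $v_i$ are bounded, so Lemma \ref{lem:sum} applies to $H_l=v_i(\hat\Phi_l)$. It gives
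\[
\hat\Phi_j-\Phi_j=\sum_{l<j}\sum_i\big(v_i(\hat\Phi_{l-1})-v_i(\Phi_{l-1})\big)(y_{i,l+1}-y_{i,l})+O(\rho).
\]
By the inequalities of Burkholder and Gronwall, $\hat\Phi_j-\Phi_j=O(\rho)$. Let $\hat\Phi_T(z)$ be the final value of the scheme, and $\hat\Psi(z)$ the Riemann sum for $\Psi(z)$ built from it. Then
\[
\operatorname{err}(z):=|\hat\Phi_T(z)-\Phi_T(z)|+\|\hat\Psi(z)-\Psi(z)\|_{L^2[t_0,T]}=O(\rho),
\]
uniformly over $\cF_{t_0}$-measurable starting points $z$. Write $[z]$ for a nearest point of the lattice $\rho\mathbb Z^d$. Summing $p$-th moments with $p>2d$ shows that
\begin{equation}\label{eq:lattice}
\sup_{j\in\mathbb Z^d}(1+|j|)^{-1/2}\operatorname{err}([Z_{t_0}]+\rho j)=O(\rho).
\end{equation}

Let $\hat I$ be the Riemann sum for $\int_{t_0}^\cdot\psi(Z_s)\dd s$ built from the statistics $\hat\psi$ at scale $\rho$. Each full step has error $O(\rho^{3/2})$ with conditional mean $O(\rho^2)$, so the total error is $O(\rho)$. Consequently
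\begin{equation}\label{eq:fit}
\mathbf 1_E\Big(|\hat\Phi_T([Z_{t_0}])-Z_T|+\|\hat\Psi([Z_{t_0}])-\hat I\|_{L^2[t_0,T]}\Big)=O(\rho).
\end{equation}

\emph{Step 2: comparing the two paths.} The left side of \eqref{eq:fit} is a function of the path and the data. So \eqref{eq:fit} also holds for $Z'$ and the corresponding event $E'$. Write $z'=[Z'_{t_0}]=[Z_{t_0}]+\rho j'$. Together with \eqref{eq:lattice}, this gives on $E\cap E'$
\begin{equation}\label{eq:compare}
|Z'_T-\Phi_T(z')|+\|\Psi(z')-\Psi(Z_{t_0})\|_{L^2[t_0,T]}\le\Theta\rho(1+|j'|)^{1/2},
\end{equation}
with $\Theta$ bounded in probability. On this event $|j'|\le C/\rho$, so the right side tends to zero in probability.

The map $\Phi_T$ is a diffeomorphism that equals the identity outside a compact set. By Lemma \ref{lem:inj}, there is on $E$ a random $\kappa>0$, not depending on $\rho$, such that $\Phi_T$ has Lipschitz constant at most $1/\kappa$ and
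\[
|\Phi_T(z)-Z_T|\le\kappa\quad\Longrightarrow\quad\|\Psi(z)-\Psi(Z_{t_0})\|_{L^2[t_0,T]}\ge\kappa|z-Z_{t_0}| .
\]
Consider the event $E\cap E'\cap\{|Z'_T-Z_T|\le\kappa/2\}$. On it, except with vanishing probability, \eqref{eq:compare} yields $\kappa(|j'|-\sqrt d)\le\Theta(1+|j'|)^{1/2}$. Thus $j'$ is bounded in probability there. By \eqref{eq:compare} again, so is $|Z'_T-Z_T|/\rho$. Since $\PP(E,\ \kappa<2c)\to0$ as $c\downarrow0$, the assertion holds with $E\cap E'$ in place of $\{Z_T\in U\}$.

\emph{Step 3: removing the localisation.} Given $\eta>0$, choose compact subsets $K_0,K_1,K$ of $U$, each in the interior of the next, with $\PP(Z_T\in U\setminus K_0)<\eta$. Choose $t_0$ so that $\PP(\{Z_T\in K_1\}\setminus E)<\eta$. The same bound holds for $Z'$. For small $c$, the conditions $Z_T\in K_0$ and $|Z'_T-Z_T|<c$ imply $Z'_T\in K_1$. The limit in the theorem is therefore at most $3\eta$.
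\end{proof}

\section{The lower bound}\label{sec:lower}

We prove Theorem \ref{thm:lower}. Write $y=y^{J-1}$, $A=A^{J-1}$, $n=n_{J-1}<m$, $\nu=\nu_J$ and $\delta=\rho_0^2$, and use the operators of $y$. Let $\tau$ be the largest multiple of $\delta$ not exceeding $c_0\rho^2$. The constant $c_0\le1$ is chosen below, and the constants $C$ do not depend on it.

Condition on $\cF_{T-\tau}$ and on the randomisation of the estimator, and shift time. By a covering argument, it suffices to prove that, for a small closed ball $K$ around any point of $U$,
\begin{equation}\label{eq:goal}
\PP\big(|\hat Z-Z_\tau|\le\eta\sqrt\tau\mid Z_0=z\big)\le C\eta+o(1),
\end{equation}
uniformly over $z\in K$ and over statistics $\hat Z$ of the data on $[0,\tau]$.

\subsection{A triangular model}\label{sec:model}

Let $\gamma$ be the lower triangular Cholesky factor of $A$. After a smooth state-dependent rotation of $W$ near $K$, the martingale part of $y(Z)$ is $\int\gamma\dd W'$, where $W'=(W^1,\dots,W^n)$. A Girsanov transformation removes the drift of $y(Z)$ near $K$. We also cut off the coefficients away from $K$. Since $\tau\to0$, these changes alter the joint law of the path and the data by $o(1)$ in total variation. Near $K$ they preserve \eqref{eq:ito} for functions with $\cN f=0$.

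Split $y$ into blocks $y^{[0]}=y^0,y^{[1]},\dots,y^{[J-1]}$, where $y^{[l]}$ was appended at step $l$. Split the rows of $\gamma$ in the same way. We now regard $\zeta_j=\cL^jh$ for $j<k-1$, the frame $y$, and $f_\omega=\cV_\omega A$ for $|\omega|<\nu$ as additional state variables, which solve
\begin{equation}\label{eq:model}
\dd\zeta_j=\zeta_{j+1}\dd t,\qquad \dd y=\gamma\dd W',\qquad \dd f_\omega=\sum_{i=0}^n\chi(f_{\omega i})\dd y_i .
\end{equation}
Here $\zeta_{k-1}=y^{[0]}$. For $|\omega|\ge\nu$, $f_\omega$ is a cut-off version of $\cV_\omega A(Z)$. The map $\chi$ is smooth, has compact support, and is the identity on a large ball. Put
\[
y^{[J]}=f_\emptyset,\qquad \bx_l=(\zeta_0,\dots,\zeta_{k-2},y^{[0]},\dots,y^{[l]}),\qquad 0\le l\le J .
\]
The first $n_l$ rows of $\gamma$ are determined by $A^l$. By straightness, we can therefore write $\gamma^{[l]}$ as a function of $\bx_{l+1}$ alone, and we do so in \eqref{eq:model}. We extend these functions with bounded derivatives, keeping $\gamma$ lower triangular and bounded, with its diagonal bounded away from zero.

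Let $\bZ$ be the full state, including $Z$. Its diffusion coefficient is bounded, and all derivatives of its coefficients are bounded. By pathwise uniqueness, the additional variables have their original meaning until $Z$ leaves a neighbourhood of $K$, which happens before time $\tau$ with probability $o(1)$. So it suffices to prove \eqref{eq:goal} for this model, with sensor $\zeta_0$.

\subsection{A perturbation that preserves the samples}

Let $D$ be the Malliavin derivative with respect to $W$, and $D'$ its first $n$ components; see \cite{Nua}. Put $t_i=i\delta$ and $I_i=[t_i,t_{i+1})$. We construct controls $u,u'$ and a right-continuous adapted process $\xi$, block by block, such that
\begin{equation}\label{eq:xi}
\xi(t_i)=\int_0^{t_i}D_s\bZ_{t_i}\,(u_s+u'_s)\dd s .
\end{equation}
Write $\xi y$, $\xi\gamma$ and so on for the derivatives of functions of $\bZ$ in the direction $\xi$. On $I_i$, put
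\[
u_s=(\gamma_s^{-1}p_i,0)+\tau^{-1/2}\mathbf e_m,\qquad p_i^{[0]}=0,\qquad p_i^{[l]}=-\rho_l^{-2}\,\xi y^{[l]}(t_i)\quad(1\le l<J),
\]
where $\mathbf e_m$ is the last basis vector of $\RR^m$. The second term pushes an unresolved noise direction, and the first damps its effect on the frame. On $I_i$, let $\xi$ solve the linearised equation of $\bZ$, with $\dd W$ perturbed by $u\dd t$. In particular,
\begin{equation}\label{eq:xiy}
\dd(\xi y)=p_i\dd t+\xi\gamma\dd W'.
\end{equation}

At time $t_{i+1}$, let $\xi$ jump by $\int_{I_i}D_s\bZ_{t_{i+1}}u'_s\dd s$. Then \eqref{eq:xi} holds by variation of constants. The control $u'$ is chosen to reset $\xi\bx_0$ to zero. Let $S_\delta$ be the diagonal matrix with entries $\delta^{k-j-1/2}$ on $\zeta_j$ and $\delta^{1/2}$ on $y$. Put
\[
H_s=S_\delta^{-1}D'_s\bx_{J-1}(t_{i+1}),\qquad \mathcal C=\int_{I_i}H_sH_s^\T\dd s,\qquad u'_s=\big(H_s^\T\mathcal C^{-1}S_\delta^{-1}F_i,\,0\big).
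\]
Here $F_i$ equals $-\xi\bx_0(t_{i+1}-)$ in the components of $\bx_0$, and zero in the other components of $\bx_{J-1}$. The jump of $\xi\bx_{J-1}$ is then exactly $F_i$. Hence $\xi\bx_0(t_i)=0$ for all $i$, and $\xi y^{[l]}$ has no jumps for $1\le l<J$.

\begin{lem}\label{lem:kick}
The matrix $\mathcal C$ is almost surely invertible. Conditionally on $\cF_{t_i}$, and with respect to the noise on $I_i$, the norm of $u'$ in $\mathbb D^{1,4}(L^2(I_i))$ is at most $C\beta_i$, where
\[
\beta_i=|\xi\bx_1(t_i)|+\delta^{1/2}|\xi(t_i)|+\delta\big(|p_i|+\tau^{-1/2}\big).
\]
\end{lem}

\begin{proof}
All norms in this proof are conditional. The usual moment bounds for Malliavin derivatives of solutions \cite[Section 2.2]{Nua} apply to $y$. Since $\zeta_j$ is a $(k-1-j)$-fold time integral of $y^{[0]}$, they show that $H$ is bounded in $\mathbb D^{1,p}(L^2(I_i))$ for every $p$. They also give $\|D'_sy_t-\gamma_s\|_p\le C_p(t-s)^{1/2}$ for $s\le t$.

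For $0<\alpha\le1$, consider the Gram matrix of $S_{\alpha\delta}^{-1}D'_s\bx_{J-1}(t_{i+1})$ over the last part of $I_i$, of length $\alpha\delta$. If $D'_sy_t$ is replaced by $\gamma_s$, this matrix is bounded below by a positive constant. This is because $\gamma\gamma^\T$ is bounded below and the powers of $t_{i+1}-s$ are linearly independent. The squared $L^2(\dd s)$ norm of the replacement error has $L^p$ norm at most $C_p\alpha\delta$. Since $S_{\alpha\delta}S_\delta^{-1}\ge\alpha^{k-1/2}$, there is a $c>0$ such that
\[
\PP\big(\lambda_{\min}(\mathcal C)<c\alpha^{2k-1}\big)\le C_p\alpha^p\qquad\text{for all }p .
\]
Thus $\mathcal C^{-1}$ exists and is bounded in every $\mathbb D^{1,p}$.

Because $\xi\bx_0(t_i)=0$ and $p_i^{[0]}=0$, the entries of $S_\delta^{-1}F_i$ are It\^o integrals of $\xi\gamma^{[0]}$ against deterministic kernels bounded by $\delta^{-1/2}$. Their $\mathbb D^{1,p}$ norms are therefore at most $C\sup_{s\in I_i}\|\xi\bx_1(s)\|_{\mathbb D^{1,2p}}$. Finally, the linear equation for $\xi$ gives
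\[
\|\xi(s)-\xi(t_i)\|_{\mathbb D^{1,2p}}\le C\big(\delta^{1/2}|\xi(t_i)|+\delta(|p_i|+\tau^{-1/2})\big),\qquad s\in I_i .
\]
H\"older's inequality completes the proof.
\end{proof}

For fixed $\delta$ there are finitely many blocks, so $u$, $u'$ and $\xi$ are smooth in the Malliavin sense and have moments of all orders. For a process $X$, write $\|X\|_*=\sup_{t\le\tau}\|X(t)\|_2$. Put
\[
w_l=\|\xi\bx_l\|_*,\qquad \Lambda=w_J/\rho_{J-1}+\tau^{-1/2}.
\]

\begin{lem}\label{lem:cost}
If $c_0$ is small enough, then for all sufficiently small $\rho_0$,
\[
\Lambda\le2\tau^{-1/2},\qquad \|p_i\|_2\le C\Lambda,\qquad w_1+\|\beta_i\|_2\le C\rho_0\Lambda .
\]
\end{lem}

\begin{proof}
\emph{The frame.} We have $\|\xi\gamma^{[l]}\|_*\le Cw_{l+1}$. For $1\le l<J$, equation \eqref{eq:xiy} gives
\[
\xi y^{[l]}(t_{i+1})=(1-\delta\rho_l^{-2})\,\xi y^{[l]}(t_i)+\int_{I_i}\xi\gamma^{[l]}\dd W'.
\]
Summing the geometric series of variances yields $\|\xi y^{[l]}\|_*\le C\rho_lw_{l+1}$. The process $\xi\bx_0$ restarts from zero in each block, so $w_0\le C\rho_0w_1$. Hence
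\begin{equation}\label{eq:w}
w_l\le C\rho_lw_{l+1},\qquad 0\le l<J .
\end{equation}
By straightness, $\rho_l^2=\rho_{l-1}$ for $1\le l<J$. Downward induction now gives $w_l\le C\rho_{l-1}\Lambda$ for $1\le l\le J$. Therefore $\|p_i\|_2\le C\Lambda$ and $\|\beta_i\|_2\le C\rho_0(\Lambda+\|\xi\|_*)$.

\emph{The full state.} By Lemma \ref{lem:kick} and the conditional H\"older inequality, each of the $\tau/\delta$ jumps of $\xi$ has $L^2$ norm at most $C\delta^{1/2}\|\beta_i\|_2$. The linear equation for $\xi$ then gives $\|\xi\|_*\le C\tau\Lambda+C\sqrt\tau\,\|\xi\|_*$. It follows that
\begin{equation}\label{eq:full}
\|\xi\|_*\le C\tau\Lambda,\qquad \|\beta_i\|_2\le C\rho_0\Lambda .
\end{equation}

\emph{The matrix $A$.} Let $|\omega|<\nu$. Linearising \eqref{eq:model} gives
\[
\xi f_\omega(t)=\sum_{j=0}^n\int_0^t\xi\big(\chi(f_{\omega j})\big)\dd y_j+\sum_{a=1}^n\int_{(0,t]}\chi(f_{\omega a})\dd(\xi y_a)+R_\omega(t),
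\]
where $R_\omega$ changes only at the grid times. For $s\in I_i$ and $t=t_{i+1}$, the difference $D_sf_\omega(t)-\sum_a\chi(f_{\omega a}(t))D_sy_a(t)$ has conditional $L^4$ norm at most $C\delta^{1/2}$, since it vanishes at $t=s$. The corresponding jump of $R_\omega$ thus has $L^2$ norm at most $C\delta\|\beta_i\|_2$. So $\|R_\omega\|_*\le C\tau\rho_0\Lambda$.

The process $\chi(f_{\omega a})$ is bounded and is a continuous It\^o process with bounded coefficients. Integration by parts bounds the second sum by $C(\|\xi y\|_*+\tau\|\xi\gamma\|_*)$. Hence
\[
\|\xi f_\omega\|_*\le C\Big(\tau\|\xi f_{\omega0}\|_*+\sqrt\tau\sum_{a=1}^n\|\xi f_{\omega a}\|_*+w_{J-1}+\tau w_J+\tau\rho_0\Lambda\Big).
\]
Iterate this inequality from the empty word until the weight reaches $\nu$, and then use $\|\xi f_\omega\|_*\le C\|\xi\|_*$. With \eqref{eq:w} and \eqref{eq:full} we obtain, also when $\nu=0$,
\[
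w_J\le C\big(\tau^{\nu/2+1}+\tau\rho_0\big)\Lambda+C(\rho_{J-1}+\tau)w_J .
\]
By \eqref{eq:rate}, $\tau^{\nu/2+1}\le c_0\rho_{J-1}$. So $w_J/\rho_{J-1}\le(Cc_0+o(1))\Lambda$, which is at most $\Lambda/2$ if $c_0$ is small. This gives $\Lambda\le2\tau^{-1/2}$.
\end{proof}

\subsection{Integration by parts}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mathcal S$ be the Skorokhod integral of $u+u'$. The control $u$ is adapted, and $\EE\int_0^\tau|u|^2\dd s\le C\tau\Lambda^2\le C$. The second moment of the Skorokhod integral of $u'$ is
\[
\EE\int_0^\tau|u'_s|^2\dd s+\EE\int_0^\tau\!\!\int_0^\tau\operatorname{tr}(D_su'_t\,D_tu'_s)\dd s\dd t ;
\]
see \cite[Proposition 1.3.1]{Nua}. If $s$ lies in a later block than $t$, then $D_su'_t=0$. Only pairs in the same block therefore contribute. By Lemmas \ref{lem:kick} and \ref{lem:cost}, both terms are at most $C\sum_i\|\beta_i\|_2^2\le C$. Thus $\|\mathcal S\|_2\le C$.

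Under (E), every sample $\zeta_0(t_i)$ has derivative zero in the direction $u+u'$. Under (W), let $\varpi_t$ be the derivative of $\zeta_0(t)$ in that direction. For $t\in I_i$,
\[
\varpi_t=\xi\zeta_0(t)+\int_{t_i}^tD_s\zeta_0(t)u'_s\dd s,\qquad
\|\varpi_t\|_2\le C\delta^{k-1/2}(w_1+\|\beta_i\|_2)\le C\eps\tau^{-1/2}.
\]
In this case we also perturb $\dd B_t$ by $-\eps^{-1}\varpi_t\dd t$, so that every $Y_t$ has derivative zero. Since $\varpi$ is independent of $B$, this adds to $\mathcal S$ a Wiener integral of bounded variance.

The matrix $q(z)$ has rank $m$, because $y^J$ is a frame. Choose $a\in\RR^d$ with $q(z)^\T a=\mathbf e_m$ and $|a|\le C$. Suppose first that $\hat Z$ is a smooth, compactly supported function of finitely many observations, and put $G=a\cdot(Z_\tau-\hat Z)/\sqrt\tau$. The last component of $u+u'$ is $\tau^{-1/2}$, and $\|D_sZ_\tau-q(z)\|_2\le C\sqrt\tau$. So the derivative $\dot G$ of $G$ along the perturbation satisfies $\EE|\dot G-1|\le C\sqrt\tau$.

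Take a smooth $\varphi$ with $0\le\varphi'\le1$, $\varphi'=1$ on $[-\eta,\eta]$ and $|\varphi|\le2\eta$. Integration by parts gives
\[
\EE\varphi'(G)\le\EE[\varphi'(G)\dot G]+C\sqrt\tau=\EE[\varphi(G)\mathcal S]+C\sqrt\tau\le C(\eta+\sqrt\tau).
\]
Every statistic is a limit in probability of such smooth ones, so the bound holds for all $\hat Z$. As $\PP(|G|\le\eta)\le\EE\varphi'(G)$, this proves \eqref{eq:goal}.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:exist}}\label{app:exist}

Start from $y^0$. Suppose that the current frame $y$ has size $n<m$ and that $\cN\cV_\omega A\not\equiv0$ for some word. Take such a word of least weight, and append an entry of $\cV_\omega A$ on which $\cN$ does not vanish identically. By analyticity, this gives a larger frame off a relatively closed null set. If the procedure reaches size $m$, we have a ladder.

Otherwise it stops at a frame of size $n<m$ with $\cN\cV_\omega A\equiv0$ for all $\omega$. Put $\psi=(h,y,A)$. The entries of $\cV_\omega h$ and $\cV_\omega y$ are constants or entries of $h,\dots,\cL^{k-1}h,y$. Hence $\cN\cV_\omega\psi\equiv0$ for all $\omega$. Near almost every point, $q$ has rank $m$ and the gradients of the entries of the $\cV_\omega\psi$ span a space of constant dimension. Choose a vector $w$ of such entries whose gradients form a basis. On a small ball $K$, all the $\cV_\omega\psi$ are smooth functions of $w$.

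Rotate $W$ and remove the drift of $y(Z)$ as in Section \ref{sec:model}, now on a time interval whose length $\tau$ does not depend on $\Delta$ or $\eps$. By \eqref{eq:ito}, $w(Z)$ solves a closed equation driven by $W^1,\dots,W^n$ until $Z$ leaves the ball. So, up to an error in total variation that vanishes with $\tau$, the data on this interval are independent of $W^m$. If $q(z)^\T a=\mathbf e_m$, then
\[
\|a\cdot(Z_\tau-z)-W^m_\tau\|_2\le C\tau .
\]
As $W^m_\tau$ is Gaussian with variance $\tau$, it follows for each compact set $K_0$ in the interior of $K$ that
\[
\PP\big(Z_T\in K_0,\ |Z'_T-Z_T|\le\tau\big)\to0\qquad\text{as }\tau\downarrow0,
\]
uniformly in $\Delta$ or $\eps$. Consistency would then force $\PP(Z_T\in K_0)=0$. Countably many such sets cover almost all of $O$, so this contradicts Assumption \ref{ass:an}. \qed

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

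List the formal expressions built from $h_1,\dots,h_r$ by the symmetric operation $\Gamma$, in order of increasing depth, as $F_1,F_2,\dots$. Thus $F_i=h_i$ for $i\le r$. Each later $F_i$ is $\Gamma(F_a,F_{a'})$ for a pair $a\le a'<i$, and different $i$ have different pairs. Exactly $N_j$ expressions have depth at most $j$. Also put $g_0=h_1$ and $g_{i+1}=\Gamma(h_1,g_i)$. The functions
\[
P_1=\det(q^\T\nabla F_1,\dots,q^\T\nabla F_m),\qquad P_2=\det(\nabla g_0,\dots,\nabla g_{d-1})
\]
are polynomials in a finite jet of $(q,h)$. We show that neither is the zero polynomial.

For $P_1$, take $h_i=z_i$ and define a symmetric $m\times m$ matrix $M$ as follows. If $F_i=\Gamma(F_a,F_{a'})$ with $r<i\le m$, put $M_{aa'}=\mathbf 1_{a=a'}+z_i$. Otherwise put $M_{aa'}=\mathbf 1_{a=a'}$. Near $z=0$, let $q$ have upper block $M^{1/2}$ and zeros below it. By induction, $F_i-z_i$ is constant for $i\le m$. Hence $P_1(0)=1$.

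For $P_2$, let $v=qq^\T\nabla h_1$. Modulo terms with derivatives of $h_1$ of lower order, induction gives
\begin{equation}\label{eq:top}
g_i=2\nabla^ih_1(v,\dots,v)\quad(i\ge2),\qquad \nabla g_i=2\nabla^{i+1}h_1(v,\dots,v,\cdot)\quad(i\ge1).
\end{equation}
At a jet with $v\ne0$, the gradients $\nabla g_1,\nabla g_2,\dots$ can thus be prescribed one after another. So $P_2\not\equiv0$.

We use the jet and multijet transversality theorems \cite[Theorems II.4.9 and II.4.13]{GG}. They state that, for a residual set of maps, the jet extension and its multiple versions at distinct points are transverse to a given submanifold. The zero set of $P_1P_2$ in jet space is a finite union of submanifolds of positive codimension. So, for a residual set of $(q,h)$, the open set $U=\{P_1P_2\ne0\}$ has full measure.

On $U$, the frames $y^j=(F_1,\dots,F_{N_j\wedge m})$, $0\le j\le J$, form a ladder with $k=1$ and all $\nu_j=0$. It is straight, since for $j<J$ the entries of $A^{j-1}$ are components of $y^j$. By \eqref{eq:gamma}, each $g_i$ is a polynomial in the entries of the $\cV_\omega\psi$. As $P_2\ne0$, the ladder is observable on $U$. Its rate is $\rho_0^{2^{-J}}$, as claimed.

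It remains to prove consistency. On the set of jets with $v\ne0$, the map to $(g_0,\dots,g_{2d})$ is a submersion. This follows from \eqref{eq:top} and from the fact that the derivative of $g_1$ with respect to $\nabla h_1$ is $2v$. Pairs of such jets with the same image form a submanifold of codimension $2d+1$. The space of pairs of distinct points has dimension $2d$, so a transverse map misses this submanifold. For a residual set of $(q,h)$, the map $(g_0,\dots,g_{2d})$ is therefore injective on $U$, with a Borel inverse.

The process $g_{i+1}(Z)$ is the time derivative of the covariation of $h_1(Z)$ and $g_i(Z)$. By induction, every $g_i(Z_T)$ is a measurable function of the path $h_1(Z)$. Since $\PP(Z_T\in U)=1$, so is $Z_T$. Remark \ref{rem:cons} gives consistency, and Theorems \ref{thm:upper} and \ref{thm:lower} give the exact order. \qed

\end{document}
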